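# Dusk: The Price of Stateless Noising in Differentially Private Payment Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A relay in Twilight, a differentially private payment channel network, hides its liquidity behind noise that a stateless enclave derives by hashing a short key. We ask whether the hash is needed. How large must the key be for privacy against unbounded attackers, if the enclave may toss any number of fresh coins but cannot remember them?

Consider a channel that answers $T$ requests and locks $\omega$ extra coins, with $\varepsilon\le1$, $\delta\le1/(200\omega)$, and $\varepsilon\omega$ at least a large constant times $\log^4(T/\delta)$. We show that the optimal key entropy for $(\varepsilon,\delta)$-privacy is $\Theta(T/(\varepsilon\omega)^2)$ bits, up to an additive constant. The lower bound uses only aborted probes. The upper bound comes from a new mechanism, Dusk, which never overspends. If the enclave may also read the liquidity history, the optimum is unchanged against attackers who move liquidity adaptively. Against attackers who only probe, it drops to $1+T/(\varepsilon\omega)^3$, up to polylogarithmic factors.

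Finally, for constant $\varepsilon\le 1$ and polynomial-size attackers, an efficient private stateless relay with polynomially many extra coins exists if and only if one-way functions exist.

## 1 Introduction

A payment channel forwards a payment only when it holds enough coins. Each response therefore says something about the channel's liquidity, and a client who keeps asking can detect other users' payments. Independent noise on each response is a weak defense because it averages out [22]. Twilight, by Dotan, Tochner, Zohar and Gilad [7], correlates the noise over time using the tree mechanism [4, 8]. The relay pays for this by locking a reserve of extra coins, which grows only polylogarithmically with the channel's lifetime.

Twilight computes the noise in an enclave that keeps no channel state. The enclave does not store the tree, and instead regenerates each node by hashing one secret key. The privacy theorems treat the nodes as independent, so the hash appears to be an implementation detail. One might hope to remove it. Fresh coins are free, each response is a single bit, and a *stateful* tree needs only logarithmically many words of memory.

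We show that the hash cannot be removed, and we determine what it costs to do without it. Write $W=\varepsilon\omega$. Fresh coins can hide a payment for about $W^2$ requests. Beyond that the key must do the hiding, and a constant number of key bits is used up every $W^2$ requests, *even when nobody pays*. Table 1 gives the results.

| The enclave reads | Probing attacker | Paying attacker |
|---|---|---|
| the current liquidity, as in Twilight | $\Theta(1+T/W^2)$ | $\Theta(1+T/W^2)$ |
| the whole liquidity history | $\widetilde\Theta(1+T/W^3)$ | $\Theta(1+T/W^2)$ |

*Table 1: One plus the optimal key entropy, for $\varepsilon\le1$, $\delta\le1/(200\omega)$ and $W\ge1000(\log_2(T/\delta)+10)^4$. The tilde hides powers of $\log(T\omega/\delta)$.*

For example, take constant $\varepsilon\le1$, $\delta=1/T$, and a key of $\log^8T$ bits. The best reserve in Twilight's setting is then $T^{1/2\pm o(1)}$. With the history and a probing attacker, it is $T^{1/3\pm o(1)}$. By contrast, the optimal error of a stateful counter is $\Theta(\log^2T)$ [1, 14].

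We make the following contributions:

- Dusk, a stateless mechanism whose key entropy has no factor of $\log T$ or $\log(1/\delta)$ in the range of Table 1 (§4, §5).
- A matching lower bound that uses only aborted probes of a single amount (§6.2).
- Nearly matching bounds for enclaves that read the history, which separate probing from paying attackers (§6.3).
- An equivalence between computationally private stateless relays with polynomial reserve and one-way functions (§7).

## 2 A Primer on Stateless Noising

**Liquidity and probes.** We study one direction of one channel. Time has $T$ slots, and we take $T$ to be a power of two, which affects only constants. In slot $t$ the channel has integer liquidity $b_t\ge0$. It receives a request for $m_t\ge1$ coins and responds with $Y_t=1$ (accept) or $Y_t=0$ (reject). A *probe* is a request that its sender aborts, so it leaves the liquidity unchanged.

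**The noise tree.** Identify each node $v$ of the binary tree on the slots with the interval beneath it. A node of height $i$ has $|v|=2^i$ slots. A payment that settles at slot $s$ shifts the liquidity on $[s,T]$. This interval is a disjoint union of nodes of distinct heights, which we call its *tiles*. We use the form of the tree mechanism in which slot $t$ receives the sum of its ancestors' noise values. A payment then has the same effect as translating the noise of its tiles.

We write $\mathrm{Lap}(\theta)$ for the distribution on integers $u$ with probabilities proportional to $e^{-\theta|u|}$. It satisfies $\Pr[|u|\ge x]\le2e^{-\theta x}$.

## 3 Overview

A *stateless relay* draws a discrete key $k$ once and answers every request using $k$ and fresh, independent coins. We consider two kinds.

- A *balance relay* accepts with a probability determined by $(k,t,b_t,m_t)$. Twilight's response mechanism is of this kind.
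- A *ledger relay* accepts with a probability determined by $(k,b_1,\dots,b_t,m_t)$.

Neither kind sees its earlier coins or responses. An enclave that gets sealed state back from its host counts as stateful. We let $K$ be the Shannon entropy of the key in bits, so lower bounds on $K$ also apply to the key's length. Until §7, computation is unrestricted.

### 3.1 Threat model

There are two worlds. In world 0 the relay sees liquidity $b_t$. In world 1 Alice moves one coin at slot $s$, and the relay sees $b_t+a\mathbf 1[t\ge s]$, where $a\in\{-1,1\}$. Both sequences must be nonnegative.

**Probing attackers** choose each $m_t$ after seeing the earlier responses. The sequence $(b_t)$ and the pair $(s,a)$ are fixed in advance.

**Paying attackers** also choose each $b_t$ adaptively, and they may announce $(s,a)$ just before slot $s$. This is the adaptive model of Jain et al. [17].

### 3.2 Goals

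**Privacy.** A relay is $(\varepsilon,\delta)$-private against a class of attackers if
$$\Pr\nolimits_1[A]\le e^\varepsilon\Pr\nolimits_0[A]+\delta$$
for every attacker in the class and every event $A$ in its view. Since $a$ takes both signs, the condition is symmetric in the two worlds.

**Integrity and efficiency.** A response is *wrong* if it accepts when $m_t>b_t$ or rejects when $m_t\le b_t-\omega$. A relay *has reserve $\omega$* if, for every attacker in the class and every slot, the response is wrong with probability at most $1/100$. It is *exact* if it is never wrong. Our lower bounds assume only the first condition, and our constructions are exact.

Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, $\omega$ is an integer, and
$$W=\varepsilon\omega\ge1,\qquad \Lambda=\log_2(T/\delta)+10 .$$
The tree has at most $\Lambda$ heights, and $\Lambda e^{-\Lambda}\le2^{-\Lambda}=\delta/(1024T)$. Changing the law of each world by statistical distance $\gamma$ increases $\delta$ by at most $(1+e)\gamma$.

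## 4 Noisy Payment Processing with a Small Key

In this section and the next, assume $W\ge1000\Lambda^4$.

A natural design stores the top of the tree in the key and covers short intervals with fresh Gaussian noise. This loses logarithmic factors, since the fresh noise must stay bounded and must hide a payment except with probability $\delta$. Dusk instead keeps the entire tree, but confines each node's noise to a lattice. Low nodes are then almost always zero and cost almost no entropy. Fresh coins cover the gaps between lattice points.

### 4.1 Response mechanism

Define a smooth step $g$ by $g(x)=0$ for $x\le-1$, $g(x)=1$ for $x\ge1$, and otherwise
$$g(x)=\frac1{1+e^{-\psi(x)}},\qquad \psi(x)=\frac1{1-x}-\frac1{1+x}.$$
Note that $g(-x)=1-g(x)$. The key is a list $\xi=(\xi_v)$ of noise values, one per node. Let $Z_t$ be $\sum_{v\ni t}\xi_v$ clipped to $[-\omega/4,\omega/4]$. Dusk accepts with probability $g(x_t)$, where
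$$x_t=\frac{b_t-m_t-\omega/2+Z_t}{\omega/4}.\tag{1}$$

### 4.2 Coarse noise

For height $i$, put $\rho_i=W^2/2^i$. Define a privacy budget, a curvature bound and a lattice spacing:
$$\varepsilon_i=\frac{\varepsilon}{25}\max\Big\{\min(\rho_i,\rho_i^{-1})^{1/4},\ \frac1\Lambda\Big\},\qquad \kappa_i=\frac{4000(2^i+\Lambda^4)}{\omega^2},\qquad D_i=\Big\lceil\min\Big\{\frac{\varepsilon_i}{\kappa_i},\frac{2\Lambda}{\varepsilon_i}\Big\}\Big\rceil .$$
The nodes are independent. At height $i$, $\xi_v$ is $D_i$ times a sample of $\mathrm{Lap}(\theta_i)$, where $\theta_i=\varepsilon_iD_i$.

Summing two geometric series gives $\sum_i\min(\rho_i,\rho_i^{-1})^{1/4}\le13$. Hence
$$\sum_i\varepsilon_i\le\frac{14\varepsilon}{25},\qquad\text{and also}\qquad D_i\le\frac{51\Lambda^2}{\varepsilon}\le\frac{\omega}{8\Lambda}.\tag{2}$$

## 5 Analysis

### 5.1 Integrity

**Theorem 1.** *Dusk is an exact balance relay with reserve $\omega$.*

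*Proof.* If $m_t>b_t$, then $x_t<-1$. If $m_t\le b_t-\omega$, then $x_t\ge1$. □

### 5.2 Privacy

Consider the mechanism without clipping. Fix a deterministic rule that chooses $b_t$ and $m_t$ from earlier responses. For a transcript $y$, a key $\xi$ and a node $v$, let $f_v(x)$ be the log-probability of $y$ given $\xi$, after the real number $x$ is added to $\xi_v$. Call $(y,\xi)$ *smooth* if, for every $i$ and every node $v$ of height $i$, the function $f_v$ is finite and satisfies $f_v''\ge-\kappa_i$ on $[-D_i,D_i]$.

**Lemma 1.** *For every such rule, the execution is smooth except with probability $5Te^{-\Lambda}$.*

The proof is in Appendix A.

**Theorem 2.** *If $W\ge1000\Lambda^4$, Dusk is $(\varepsilon,\delta/4)$-private against paying attackers.*

*Proof.* Except with probability $4Te^{-\Lambda}$, every node satisfies $|\xi_v|\le\Lambda/\varepsilon_i\le25\Lambda^2/\varepsilon$. In that case nothing is clipped, since $25\Lambda^3/\varepsilon\le\omega/4$. We therefore analyze the unclipped mechanism. We may assume that the attacker is deterministic.

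Let $P_i$ be the experiment that adds $a$ to the liquidity only on the tiles of $[s,T]$ of height less than $i$. It is well defined because the tiles are known before slot $s$. World 0 is $P_0$, and world 1 is $P_{\log_2T+1}$.

Fix a transcript $y$. It determines $s$, $a$, and all the $b_t$ and $m_t$. If there is no tile of height $i$, then $P_{i+1}(y)=P_i(y)$. Otherwise, call that tile $v$ and condition on the noise at all other nodes.

Write $D=D_i$, and let $\pi_u$ be the probabilities of $\mathrm{Lap}(\theta_i)$. Let $\varphi(x)$ be the probability of $y$ in $P_i$ when $\xi_v=x$. The conditional probabilities of $y$ in $P_i$ and $P_{i+1}$ are
$$\sum_u\pi_u\varphi(uD)\qquad\text{and}\qquad\sum_u\pi_u\varphi(uD+a).$$

Suppose that $y$ together with $\xi_v=uD$ is smooth in $P_{i+1}$. Then $\ln\varphi(x)+\kappa_ix^2/2$ is convex between $uD$ and $(u+a)D$, so
$$\varphi(uD+a)\le e^{\kappa_i(D-1)/2}\,\varphi(uD)^{1-1/D}\,\varphi((u+a)D)^{1/D}.$$
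We have $\kappa_i(D-1)\le\varepsilon_i$ and $\pi_u\le e^{\theta_i}\pi_{u+a}$. Hölder's inequality gives
$$\sum_{u\text{ smooth}}\pi_u\varphi(uD+a)\le e^{\varepsilon_i/2}\Big(\sum_u\pi_u\varphi(uD)\Big)^{1-\frac1D}\Big(\sum_u\pi_u\varphi((u+a)D)\Big)^{\frac1D}\le e^{3\varepsilon_i/2}\sum_u\pi_u\varphi(uD).$$

Average over the other nodes and sum over $y\in A$. By Lemma 1,
$$P_{i+1}(A)\le e^{3\varepsilon_i/2}P_i(A)+5Te^{-\Lambda}.$$
By (2), chaining these inequalities gives a factor of at most $e^\varepsilon$ and an additive term of at most $5e\Lambda Te^{-\Lambda}$. Clipping adds $4(1+e)Te^{-\Lambda}$. The total is below $\delta/4$. □

### 5.3 Key size

**Theorem 3.** *If $W\ge1000\Lambda^4$, Dusk's key has entropy $O(1+T/W^2)$. Moreover, a uniform key of $O(T/W^2+\log(1/\delta))$ bits suffices for an exact balance relay that is $(\varepsilon,\delta)$-private against paying attackers.*

*Proof.* Let $\Pi$ be the law of $\xi$. For $\mathrm{Lap}(\theta)$ we have $\sum_u\sqrt{\pi_u}\le\sum_ue^{-\theta|u|/2}=\coth(\theta/4)$. Hence $\sum_\xi\sqrt{\Pi(\xi)}\le e^S$, where
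$$S=\sum_i\frac T{2^i}\ln\coth\frac{\theta_i}4=\frac T{W^2}\sum_i\rho_i\ln\coth\frac{\theta_i}4 .$$

Heights with $\theta_i\ge2\Lambda$ contribute at most $2T\cdot4e^{-\Lambda}\le1$ to $S$. They include all heights with $2^i\le\Lambda^4$, because there $\varepsilon_i^2/\kappa_i\ge W^2/(5\cdot10^6\Lambda^6)\ge2\Lambda$. At every remaining height,
$$\theta_i\ge\frac{\varepsilon_i^2}{\kappa_i}\ge\frac{\min(\rho_i^{1/2},\rho_i^{3/2})}{5\cdot10^6}.$$
The term $\rho_i\ln\coth(\theta_i/4)$ is therefore $O(\rho_ie^{-c\sqrt{\rho_i}})$ for $\rho_i\ge1$, with an absolute constant $c>0$. It is $O(\rho_i\ln(2/\rho_i))$ for $\rho_i<1$. The $\rho_i$ form a geometric progression, so these terms sum to $O(1)$. Thus $S=O(1+T/W^2)$. By Jensen's inequality, the entropy of $\Pi$ is at most $2\ln\sum_\xi\sqrt{\Pi(\xi)}\le2S$ nats.

For a uniform $\ell$-bit key, round every $\Pi(\xi)$ down to a multiple of $2^{-\ell}$ and put the leftover mass on $\xi=0$. The statistical distance from $\Pi$ is at most
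$$\sum_\xi\min(\Pi(\xi),2^{-\ell})\le2^{-\ell/2}e^S.$$
This is at most $\delta/8$ for some $\ell=O(S+\log(1/\delta))$. Theorems 1 and 2 complete the proof. □

## 6 The Cost of Statelessness

All our attacks request $m=\omega+1$ coins in every slot. Put
$$j=\lfloor1/\varepsilon\rfloor,\qquad J=\lceil(\omega+1)/j\rceil\le3W,\qquad \delta'=ej\delta .$$
We call liquidity $\omega+ij$ *rung $i$*. Accepting is wrong on rung $0$, and rejecting is wrong on rung $J$. The rungs lie in $[\omega,3\omega]$, so moving between them never dips into the reserve.

Two executions that diverge at one slot to adjacent rungs differ by $j$ one-coin payments. Applying privacy $j$ times gives
$$\Pr\nolimits_{\text{upper}}[A]\le e\Pr\nolimits_{\text{lower}}[A]+\delta'.\tag{3}$$
If $\delta\le1/(200\omega)$, then $J\delta'\le2e\omega\delta\le0.03$.

### 6.1 Forecasting the relay

Suppose that a window of responses reveals little new information about the key. Then the attacker can forecast the number of acceptances in that window, and he can notice a payment that changes it.

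Let $H$ be a history, jointly distributed with $k$. Given $(H,k)$, let $Y^0,Y^1\in\{0,1\}^n$ be independent vectors with independent coordinates. Write $|Y|$ for the number of ones, and let $\mu_c=\mathbb E[\,|Y^c|\mid H,k]$. The *forecast* $F$ is drawn from the law of $Y^0$ given $H$, independently of everything else given $H$. Information is measured in nats.

**Lemma 2.** *Let $I=I(k;Y^0\mid H)$, $z>0$ and $\tau=z\sqrt n$.*

*(a) $\Pr[|Y^0|-|F|\ge\tau]=\Pr[|F|-|Y^0|\ge\tau]\le2e^{-z^2}+2I$.*

*(b) Let $\eta=\Pr[|Y^1|-|F|\ge\tau]-e\Pr[|Y^0|-|F|\ge\tau]$. Then*
$$\Pr[\mu_1-\mu_0\ge3\tau]\le9e^{-z^2}+8I+\eta .$$

*Proof.* (a) The two probabilities are equal by exchangeability. Call their value $\alpha$. Let $\tilde Y$ be an independent copy of $Y^0$ given $(H,k)$. Hoeffding's inequality gives $\Pr[|Y^0|-|\tilde Y|\ge\tau]\le e^{-z^2}$.

The relative entropy of $(H,Y^0,\tilde Y)$ with respect to $(H,Y^0,F)$ is $I(Y^0;\tilde Y\mid H)$, which is at most $I$ by data processing. Any event $A$ satisfies $(\sqrt{P(A)}-\sqrt{P'(A)})^2\le\mathrm{KL}(P\|P')$. Therefore $\sqrt\alpha\le e^{-z^2/2}+\sqrt I$.

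(b) Consider the three events
$$|Y^1|-|F|\ge\tau,\qquad |F|-|Y^0|\ge\tau,\qquad |Y^1|-|Y^0|\le\mu_1-\mu_0-\tau .$$
The first two have probabilities $e\alpha+\eta$ and $\alpha$. The third has probability at most $e^{-z^2}$, by Hoeffding's inequality. If none occurs, then $\mu_1-\mu_0<3\tau$. Now apply (a). □

### 6.2 Probing a quiet channel

**Theorem 4.** *Let $\delta\le1/(200\omega)$. Every balance relay with reserve $\omega$ that is $(\varepsilon,\delta)$-private against probing attackers satisfies $K+1=\Omega(T/W^2)$.*

A relay might spread its sensitivity to a payment evenly over time, or concentrate it in a few slots. The proof handles both by testing windows of every dyadic length.

*Proof.* Let $p_t^i(k)$ be the acceptance probability in slot $t$ on rung $i$. The reserve condition gives $\mathbb E\sum_t(p_t^J-p_t^0)\ge T/2$. Fix a rung $i<J$ for which $d_t=p_t^{i+1}-p_t^i$ satisfies
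$$\mathbb E\sum_td_t\ge\frac T{2J}.$$

We may assume $K+1\le T$. Let $N$ be the power of two with $T/(2K+2)<N\le T/(K+1)$. For $n=N/2^r\ge1$ with $r=0,1,\dots$, put $\tau_n=\sqrt{(r+1)n}$. Call a node $v$ of length $n$ *steep* if $\sum_{t\in v}d_t\ge3\tau_n$. This is a property of the key.

*Few nodes are steep.* Keep the channel on rung $i$. Let $H$ be the responses before $v$, and let $Y^0$ be the responses on $v$. Let $Y^1$ be the responses on $v$ if the channel moves to rung $i+1$ when $v$ begins. Since the relay reads only the current liquidity, $\mu_1-\mu_0=\sum_{t\in v}d_t$. The attacker can sample the forecast from his view, so (3) gives $\eta\le\delta'$.

By the chain rule, the quantities $I(k;Y^0\mid H)$ sum to at most $K$ over the $T/n$ nodes of length $n$. Apply Lemma 2(b) with $z^2=r+1$. The expected fraction of these nodes that are steep is at most
$$9e^{-r-1}+\frac{8Kn}T+\delta'\le\frac{12n}N+\delta'.\tag{4}$$

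*The total sensitivity is small.* Start with the nodes of length $N$, and repeatedly split every steep node into its children. Since $d_t\le1$, a node can be steep only if $3\tau_n\le n$. In particular, no leaf is steep.

The process ends with a partition into non-steep nodes, each of which has length $N$ or a steep parent. As $\tau_{n/2}\le\tau_n$,
$$\sum_td_t\le\frac{3T}{\sqrt N}+\sum_{v\text{ steep}}6\tau_{|v|}.$$
Take expectations, use (4), and divide by $T$:
$$\frac1{2J}\le\frac3{\sqrt N}+\frac{72}N\sum_n\tau_n+6\delta'\sum_{n:\,3\tau_n\le n}\frac{\tau_n}n .$$

The first sum is at most $\sqrt N\sum_{r\ge0}\sqrt{(r+1)2^{-r}}<6\sqrt N$. In the second, each term is at most $1/3$, and the terms shrink by a factor of at least $\sqrt2$ when $n$ doubles. Hence $1/(2J)\le435/\sqrt N+7\delta'$. Since $J\delta'\le0.03$, we obtain $N\le(1740J)^2$. Finally, $K+1>T/(2N)$. □

**Twilight's parameters.** Take $\varepsilon=0.15$, $\delta=10^{-7}$, $\omega=10^4$ and $T=2^{64}$. The proof gives $N\le2^{42}$, so the key needs over two million bits. With an ordinary key, the guarantee at these parameters can only be computational. This is not a practical attack when the hash is secure. The probes are nonadaptive, however, so an attacker can record the responses now and analyze them later.

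**The clock is needed too.** The proof uses $K$ only to bound $I(k;Y_1,\dots,Y_T)$ on a fixed rung. If a balance relay ignores $t$, the number of acceptances is a sufficient statistic, so this information is at most $\ln(T+1)$. Under the hypotheses of Theorem 4, such a relay needs $W=\Omega(\sqrt{T/\log T})$ whatever its key.

### 6.3 Relays that read the ledger

An enclave that knows when payments occurred can treat recent and old payments differently. This saves a factor of about $W$ against probing attackers, and at most a constant factor against paying attackers.

**Theorem 5.** *Consider an $(\varepsilon,\delta)$-private ledger relay with reserve $\omega$.*

*(a) Against paying attackers, if $\delta\le\varepsilon/12$, then $K+1=\Omega(T/W^2)$.*

*(b) Against probing attackers, if $\delta\le1/(200\omega)$, then $K+1=\Omega(T/W^3)$.*

The proof is in Appendix B. It shows that in a window of order $W^2$ slots, some rung is likely to leak a constant amount of information about the key. A paying attacker moves to that rung. Traffic fixed in advance lands on it with probability of order at least $1/W$.

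**Theorem 6.** *If $W\ge1000\Lambda^4$, there is an exact ledger relay with reserve $\omega$ that is $(\varepsilon,\delta)$-private against probing attackers and has a uniform key of $O\big((1+T/W^3)\log^7(T\omega/\delta)\big)$ bits.*

The proof is in Appendix C. Every balance relay is a ledger relay, and every probing attacker is a paying attacker, so Theorems 1–6 give Table 1.

## 7 The Need for One-Way Functions

Let $\lambda$ be a security parameter and let $T=2^\lambda$. A relay is *efficient* if key generation and responses take time polynomial in $\lambda$ and their input length. Attackers are now polynomial-size circuits, so they use polynomially many slots. A relay is *computationally $\varepsilon$-private* if every such attacker's output bit satisfies the privacy inequality with negligible $\delta$ [19]. One-way functions are also taken to be secure against polynomial-size circuits.

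**Theorem 7.** *For every fixed rational $\varepsilon\in(0,1]$, the following are equivalent.*

1. *One-way functions exist.*
2. *Some efficient exact balance relay with reserve $O(\lambda^3/\varepsilon)$ is computationally $\varepsilon$-private against paying attackers.*
3. *Some efficient ledger relay with polynomial reserve is computationally $\varepsilon$-private against probing attackers.*

The proof is in Appendix D. The implication from 1 to 2 is Twilight's idea. The new direction is from 3 to 1.

## 8 Related Work

Twilight [7] is the source of our model. Regenerating hierarchical noise from a secret seed also appears in PriPeARL [18]. For unrestricted counters, Bairaktari, Dahl and Larsen [1] and Harrison and Leeman [14] recently proved that the tree mechanism is optimal. Those bounds are polylogarithmic, whereas ours are polynomial for short keys. Our lower bounds also apply to stateless counters on integer streams, since thresholding an estimate with integer error bound $\alpha$ gives a relay with reserve $2\alpha$.

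Dwork, Naor and Vadhan [9] limit the number of distinct counting queries that a stateless mechanism can answer on a fixed database. Cohen et al. [5] prove a polynomial error bound for a capped count under the related requirement of retroactivity. Epasto, Lyu and Manurangsi [11] bound writable memory for user-level privacy. We know of no earlier bound on the read-only key of a private counter that has free fresh coins.

The closest measure is the randomness complexity of Canonne, Su and Vadhan [3], which charges for every coin. We charge only for randomness shared between responses, in the spirit of Wyner's common information [23]. Theorem 6 uses Ghentiyala's observation [12] that randomly shifted rounding makes most noise values unnecessary. Dusk's smooth step follows the bounded-noise idea of Dagan and Kur [6]. Bun, Gaboardi and Wagaman [2] separate oblivious from adaptive continual privacy for unrestricted algorithms. Our separation concerns key size and holds for a single counter.

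The principle that a short secret eventually becomes predictable, and efficiently so if one-way functions do not exist, appears in the work of Naor and Rothblum [20] and of Naor and Yogev [21]. Our forecasts apply this principle. Turning them into tight privacy bounds requires the additional arguments of §6.2 and Appendix B.

## 9 Conclusion

In the range of Table 1, statistically private stateless noising uses one key bit per $\Theta((\varepsilon\omega)^2)$ requests. Reading the ledger helps by more than a constant only when the attacker cannot move liquidity. Efficient stateless relays with polynomial reserve can serve arbitrarily many polynomially bounded requests privately exactly when one-way functions exist.

Our constants are large, and we do not propose Dusk for deployment. The optimum for $W$ below order $\log^4(T/\delta)$ and the logarithmic factors in Theorem 6 remain open.

## A Curvature of the Likelihood

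*Proof of Lemma 1.* The function $g$ is infinitely differentiable. We first show that for every $x>-1$,
$$g(x)\le e^{1-1/(1+x)},\qquad -(\ln g)''(x)\le51+\frac2{(1+x)^3}.\tag{5}$$
The first bound follows from $g\le e^\psi$ when $x\le0$, and is trivial otherwise. The second is trivial for $x\ge1$. On $(-1,1)$,
$$-(\ln g)''=g(1-g)\psi'^2-(1-g)\psi''.$$
With $d=1-|x|$, we have $g(1-g)\le e^{-|\psi|}\le e^{1-1/d}$ and $0<\psi'\le2/d^2$. The first term is therefore at most $4d^{-4}e^{1-1/d}\le1024/e^3<51$. For the second term, use $\psi''\ge-2/(1+x)^3$.

Let $u_t=x_t$ if request $t$ is accepted, and $u_t=-x_t$ otherwise. The observed response has probability $g(u_t)$, so $u_t>-1$ almost surely. Put $R_t=1/(1+u_t)$.

Condition on the key and the past. One possible response has $R_t\le1$. By (5), the other has probability at most $e^{1-R}$, where $R$ is its value of $R_t$. Conditionally, therefore,
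$$\Pr[R_t>\Lambda]\le e^{1-\Lambda},\qquad\mathbb E R_t^3\le1+27/e^2<5 .$$

The variable $X_t=\min(R_t/\Lambda,1)^3$ lies in $[0,1]$, so $e^{X_t}\le1+2X_t$. The conditional expectation of $e^{X_t}$ is thus at most $e^{10/\Lambda^3}$. By Markov's inequality, $\sum_{t\in v}X_t>10|v|/\Lambda^3+\Lambda$ has probability at most $e^{-\Lambda}$.

Take a union bound over slots and nodes. Except with probability $(e+2)Te^{-\Lambda}$,
$$\max_tR_t\le\Lambda\qquad\text{and}\qquad\sum_{t\in v}R_t^3\le10|v|+\Lambda^4\ \text{ for all }v.$$

Assume these bounds. By (2), adding $x\in[-D_i,D_i]$ to $\xi_v$ moves each $u_t$ with $t\in v$ by at most $1/(2\Lambda)\le(1+u_t)/2$. So $f_v$ is finite there, and (5) gives
$$-f_v''(x)\le\frac{16}{\omega^2}\sum_{t\in v}(51+16R_t^3)\le\frac{16(211|v|+16\Lambda^4)}{\omega^2}\le\kappa_i.\qquad\square$$

## B Lower Bounds with a Ledger

*Proof of Theorem 5.* Divide time into epochs of $n=144J^2$ slots, and stay on one rung throughout each epoch. Fix an epoch, and let $H$ contain all earlier rungs and responses. Let $Y^i$ be the epoch's responses if rung $i$ is chosen. Define $I_i(h)=I(k;Y^i\mid H=h)$, and let $\nu_i(h)$ be a median of $|Y^i|$ given $H=h$.

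For (a), the attacker always chooses a rung that maximizes $I_i(H)$. For (b), the rungs are independent and uniform on $\{0,\dots,J\}$. This is a mixture of fixed sequences, so the reserve condition and (3) hold for it by averaging.

Call $h$ *accurate* if $\nu_J(h)-\nu_0(h)\ge n/2$. The reserve condition gives $\mathbb E|Y^0|\le n/100$, so
$$\Pr[\nu_0(H)>n/4]\le2\Pr[|Y^0|>n/4]\le0.08 .$$
Likewise, $\Pr[\nu_J(H)<3n/4]\le0.08$. Thus $H$ is accurate with probability at least $0.84$.

Call $h$ *exposed* if it is accurate and $I_i(h)\le1/100$ for every $i$. Fix an exposed $h$, and put $\tau=3\sqrt n=36J$. Apply Lemma 2(a) conditionally on $h$, with $z=3$. The forecast lies on each side of the median with probability at least $1/2$. So for every $i$, each of the events $|Y^i|\ge\nu_i+\tau$ and $|Y^i|\le\nu_i-\tau$ has probability at most $4(e^{-9}+0.01)<0.05$.

By accuracy, some rung $i=i(h)$ has $\nu_{i+1}-\nu_i\ge n/(2J)=2\tau$. The test $|Y|\ge\nu_i+\tau$ then fires with probability at most $0.05$ on rung $i$, and at least $0.95$ on rung $i+1$. Note that $0.95-0.05e>0.8$.

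In case (a), consider the attacker who follows the same strategy until this epoch, and then, on an exposed history, moves to rung $i(H)$ and runs the test. Inequality (3) gives
$$0.8\Pr[H\text{ exposed}]\le\delta'\le1/4.$$
In case (b), fix $i$ and run the test only if $H$ is exposed and $i(H)=i$. Apply (3) and sum over $i$ to get
$$0.8\Pr[H\text{ exposed}]\le J\delta'\le1/4.$$

In both cases, $\max_iI_i(H)>1/100$ with probability at least $0.84-5/16>1/2$. Each epoch therefore reveals at least $1/200$ nats about $k$ in case (a), and at least $1/(200(J+1))$ nats in case (b). By the chain rule, the total over the $\lfloor T/n\rfloor$ epochs is at most $K$. Since $J\le3W$, both claims follow. □

## C A Shorter Key with a Ledger

*Proof of Theorem 6.* Use epochs of $B=\lfloor W^2/(1024\Lambda^2)\rfloor$ slots, and let $Q=\lceil T/B\rceil$ be their number. Let $c_w$ be the liquidity in the first slot of epoch $w$.

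**An ideal relay.** Build a binary tree on the epochs, with independent $\mathrm{Lap}(\varepsilon/(2\Lambda))$ noise at each node. Let $Z_w$ be the sum over the ancestors of epoch $w$.

Let $q$ be the power of two in $(\omega/16,\omega/8]$. Given shifts $U_w\in\{0,\dots,q-1\}$, let $\hat c_w$ be $c_w+Z_w$ rounded down to the grid $U_w+q\mathbb Z$. In slot $t$ of epoch $w$, draw a fresh centered Gaussian $G_t$ of variance $\sigma^2=\omega^2/(128\Lambda)$. Accept if
$$m_t\le\hat c_w+(b_t-c_w+G_t)-\omega/2.\tag{6}$$

Alice's payment shifts $(c_w)$ on a suffix of epochs, which has at most $\Lambda$ tiles. So $(\hat c_w)$ is $(\varepsilon/2,0)$-private for any fixed shifts.

Her payment changes the vector $(b_t-c_w)_t$ within a single epoch, by at most $\sqrt B$ in Euclidean norm. Gaussian noise makes this vector $(\varepsilon/2,\delta/4)$-private when $\sigma^2>2\ln(5/\delta)B/(\varepsilon/2)^2$ [10, Theorem 3.22], and this condition holds. A probing attacker's view is a post-processing of the two vectors. Hence the ideal relay is $(\varepsilon,\delta/4)$-private.

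**Bounded noise.** Clip $G_t$ to $[-\omega/8,\omega/8]$. Replace each node's law by one that is supported on $[-2\Lambda^2/\varepsilon,2\Lambda^2/\varepsilon]$, is within statistical distance $2^{-\Lambda}$ of the original, and is generated from $\ell=O(\log(T\omega/\delta))$ uniform bits. These changes cost statistical distance at most $4T2^{-\Lambda}$.

Now $|Z_w|\le M$, where $M=2\Lambda^3/\varepsilon\le\omega/8$. The right side of (6) lies in $[b_t-\omega,b_t]$, so the relay is exact.

**The key.** Put $\gamma=100\Lambda^3/W$ and $r=\lceil6Q\gamma+\Lambda\rceil$. Make the shifts uniform and $r$-wise independent. Independently, make the nodes' bit strings uniform and $r\lceil\Lambda\rceil$-wise independent. Two random polynomials over a field of size $2^\ell\ge\max(2T,q)$ achieve this. They take $O(r\Lambda\ell)$ bits. Since $r=O(\Lambda+T\Lambda^5/W^3)$, this is within the stated bound.

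Fix a liquidity sequence. Call epoch $w$ *critical* if its grid meets $[c_w-M,c_w+M]$. This depends only on $U_w$, and has probability at most $(2M+1)/q\le\gamma$. The probability of at least $r$ critical epochs is at most
$$\binom Qr\gamma^r\le(eQ\gamma/r)^r\le2^{-\Lambda}.$$

In a noncritical epoch, $\hat c_w$ does not depend on $Z_w$. So for fixed shifts with fewer than $r$ critical epochs, $(\hat c_w)$ depends on a fixed set of at most $r\lceil\Lambda\rceil$ nodes. It then has the same law as with fully independent nodes.

In each world, the real relay is therefore within statistical distance $5T2^{-\Lambda}$ of the ideal one. The final additive privacy parameter is at most $\delta/4+5(1+e)\delta/1024<\delta$. □

## D One-Way Functions

*Proof of Theorem 7.* Statement 2 trivially implies statement 3.

**From 1 to 2.** One-way functions yield pseudorandom functions [13, 15]. Use one to generate each node's noise from $\mathrm{Lap}(\varepsilon/(\lambda+1))$, clipped to $\pm M$ with $M=\lceil3\lambda(\lambda+1)/\varepsilon\rceil$. A table of polynomial size does this with statistical error $O(2^{-3\lambda})$ per node. Accept if
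$$m_t\le b_t+\sum_{v\ni t}\xi_v-(\lambda+1)M .$$
This relay is exact with reserve $2(\lambda+1)M$.

Replacing the noise by independent, unclipped samples changes an efficient attacker's output negligibly. Now fix the attacker's coins and a transcript. Translating the noise on the at most $\lambda+1$ tiles maps the keys that produce this transcript in one world bijectively onto those that produce it in the other. The translation changes probabilities by a factor of at most $e^\varepsilon$.

**From 3 to 1.** We use the theorem of Impagliazzo and Luby [16], in its nonuniform form. Suppose that one-way functions do not exist. Let $f_\lambda$ be a polynomial-time function on strings of polynomial length, and let $p$ be a polynomial. Then there are polynomial-size randomized circuits $\mathrm{Inv}$ such that, for infinitely many $\lambda$ and uniform $x$, the pairs $(x,f_\lambda(x))$ and $(\mathrm{Inv}(f_\lambda(x)),f_\lambda(x))$ are within statistical distance $1/p(\lambda)$.

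Assume statement 3, and suppose that one-way functions do not exist. Let $\omega$ and $K\ge1$ be polynomial bounds on the reserve and the key length. Increase $J$ by at most a factor of two so that $J+1$ is a power of two. Let $Q$ be the least power of two that is at least $100(J+1)K$.

Run $Q$ epochs of $n=36J^2\lambda$ slots on independent uniform rungs, with the notation of Appendix B. This takes polynomially many slots. By the chain rule, some epoch $w$ satisfies
$$\sum_iI(k;Y^i\mid H)\le1/100 .$$

Let $\mu_i=\mathbb E[\,|Y^i|\mid H,k]$ in that epoch. The nonnegative variable $n-(\mu_J-\mu_0)$ has mean at most $n/50$. So with probability at least $0.96$, some $i<J$ has
$$\mu_{i+1}-\mu_i\ge n/(2J)=3\sqrt{\lambda n}.$$
Apply Lemma 2(b) with $z^2=\lambda$ to each pair of adjacent rungs, and sum:
$$0.96\le9Je^{-\lambda}+0.08+\sum_{i<J}\eta_i .$$
For large $\lambda$, some $i$ therefore has $\eta_i\ge1/(2J)$.

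It remains to sample the forecast efficiently. Let $f_\lambda$ take an epoch number, the rungs, and all the relay's coins, and output the epoch number and the history before that epoch. Take an inverter with error at most $1/(16QJ)$. Conditioned on epoch $w$, its error is at most $1/(16J)$.

The attacker inverts his history, computes a key from the recovered coins, and simulates the epoch on rung $i$ with fresh coins. A perfect inverter would give exactly the forecast $F$. The history has the same law in both executions, so the efficient test satisfies
$$\Pr\nolimits_{\text{upper}}[\text{fires}]-e\Pr\nolimits_{\text{lower}}[\text{fires}]\ge\frac1{2J}-\frac{1+e}{16J}\ge\frac1{4J}.$$

By averaging, we can fix the earlier rungs while keeping this bound, which makes the attacker a probing attacker. One of the $j$ one-coin steps between rungs $i$ and $i+1$ then violates the $e^\varepsilon$ inequality by at least $1/(4eJj)$. This happens for infinitely many $\lambda$, which contradicts computational privacy. □
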